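\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Exponential Locality of Optimal Feedback Controls for Dissipative Stochastic Reaction-Diffusion Equations in One Space Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the optimal feedback for a stochastic reaction-diffusion equation on an interval of length $L$ is exponentially local in space, with constants independent of $L$. The time horizon is fixed, the reaction term is a dissipative polynomial of degree at least three, and the state costs are bounded, smooth and local. The control has quadratic cost and acts in the range of an additive noise with finite correlation length. No convexity, smallness or weak coupling is assumed, and the Hopf-Cole transformation need not apply. As a consequence, a feedback assembled from control problems on windows of radius $r$ misses the optimal cost by at most $CLe^{-cr}$. The main step is a variance bound, uniform in $L$, for the law of an optimally controlled chain of Wiener processes. An example with a phase transition shows that in two space dimensions even the Lipschitz constant of the optimal feedback can be unbounded in $L$.
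\end{abstract}

\maketitle

\begin{quotation}
A controller for a spatially extended system is much easier to compute if each actuator only observes its own surroundings. For linear systems with quadratic costs, this restriction is known to cost very little. A nonlinear system with several competing states is different, because it may pay to commit the whole domain to one state, and such a decision needs global information. We show, for a class of equations that includes the stochastic Nagumo equation with bounded costs, that noise in the controlled directions rules this out in one space dimension. Over a fixed time horizon, each actuator can be designed on a window of logarithmic size. In two dimensions global decisions do occur.
\end{quotation}

\section{Introduction}\label{sec:intro}

Let $T>0$ and $L\in\mathbb N$. On $\Lambda=(0,L)$ we study the controlled stochastic partial differential equation (SPDE)
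\begin{equation}\label{state}
\dd u^\g_t=[\Delta u^\g_t+f(u^\g_t)+\sigma R\g_t]\,\dd t+\sigma\,\dd W_t,\qquad u^\g_0=u\in C(\bar\Lambda),
\end{equation}
with Neumann boundary conditions. Here $W$ is a cylindrical Wiener process, $\sigma$ describes the noise, and $R$ selects the directions in which the control $\g$ acts. The task is to minimize
\begin{equation}\label{cost}
J(\g)=\mathbb E\Big[\int_0^T\Big(\sum_{k=1}^L l_k(t,u^\g_t)+\frac\nu2|\g_t|^2\Big)\dd t+\sum_{k=1}^L m_k(u^\g_T)\Big],
\end{equation}
where $\nu>0$ and the costs $l_k$, $m_k$ depend on the state near the point $k$.

Stannat, Vogler and Wessels \cite{SVW} approximate optimal feedback controls for such problems by neural networks; see also \cite{SV}. Their error bounds assume a Lipschitz continuous optimal feedback and concern a fixed domain. In their experiments for the Nagumo equation on $(0,20)$, a network that observes the whole state reaches a cost of about $8.1$. A feedback of Nemytskii type, which at each point observes only the state at that point, reaches about $1.25$. This raises the question treated here. How far does an optimal controller have to look, and does that distance stay bounded as the domain grows?

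For linear quadratic problems, spatial decay of the optimal gain goes back to Bamieh, Paganini and Dahleh \cite{BPD}, and it has been extended to networks \cite{Shin,ZLL}. For nonlinear problems, Sperl, Saluzzi, Kalise and Gr\"une \cite{Sperl} show that a \emph{decaying sensitivity} of the value function leads to efficient separable approximations. They assume this property, and they verify it in linear quadratic cases. Gr\"une and Sperl \cite{GS} prove decay of the sensitivity of the zero solution for a class of nonlinear problems under a null controllability assumption. The dimension-free estimates for distributed stochastic controls in \cite{JL} need convexity or smallness. For SPDEs on a fixed domain, the value function is known to be regular under nondegeneracy or range conditions \cite{Cerrai,FT}, and under convexity-type conditions \cite{FSW}. We do not know of a locality theorem for nonconvex problems that holds at every state, at every coupling strength, and uniformly in the size of the system.

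We prove such a theorem for \eqref{state} and \eqref{cost}, for dissipative polynomials $f$ and bounded smooth costs. Theorem \ref{thm:main} states that the optimal feedback is Lipschitz continuous in exponentially weighted norms, uniformly in $L$. It yields both the Lipschitz property assumed in \cite{SVW} and the decaying sensitivity assumed in \cite{Sperl}. Theorem \ref{thm:window} states that each component of the feedback can be computed on a short interval, up to an exponentially small error. Theorem \ref{thm:2d} shows that Theorem \ref{thm:main} fails in two dimensions.

If $RR^*$ is a multiple of the identity, the Hopf-Cole transformation identifies the optimal law with a Gibbs measure, and the absence of phase transitions in one dimension is a classical phenomenon \cite{Ruelle}. This structure is lost as soon as, for instance, the actuators cover only part of the domain. There is then no formula for the optimal law and no transfer operator. We use instead that cutting the system at one point changes the cost by a bounded amount. We show that each Taylor coefficient of the response to a cut is nearly local at most locations, and we reach the full cut by analytic continuation. The resulting decay of correlations is slow, but it is summable over geometric scales, which gives a uniform Lipschitz bound. A separate argument turns this bound into exponential decay.

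Section \ref{sec:results} contains the assumptions and the main results. In Section \ref{sec:abstract} we prove a variance bound for general short-range costs on Wiener space. Section \ref{sec:pathwise} shows that the reaction-diffusion problem is of this type. Theorems \ref{thm:main} and \ref{thm:window} are proved in Section \ref{sec:feedback}, and Theorem \ref{thm:2d} in Section \ref{sec:2d}. The verification argument is given in the Appendix.

\section{Assumptions and Main Results}\label{sec:results}

We write $\|\cdot\|$ for the norm of $L^2(\Lambda)$ and set $\|h\|_\psi:=\|e^\psi h\|$ for a Lipschitz function $\psi$ on $\Lambda$. For $k=1,\dots,L$ let $\Lambda_k:=(k-2,k+1)\cap\Lambda$. The process $W=(W^k)$ is a cylindrical Wiener process on an orthogonal sum $H=H_1\oplus\dots\oplus H_L$ of separable Hilbert spaces, with norm $|\cdot|$. A control is admissible if it is $H$-valued, progressively measurable and square integrable. We fix $M>0$ and assume the following.

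\begin{itemize}
\item[(H1)] $f$ is a polynomial of odd degree at least three with negative leading coefficient.
\item[(H2)] $\sigma h=\sum_k\sigma_kh^k$ and $Rh=(R_kh^k)_k$. The operators $\sigma_k:H_k\to L^2(\Lambda)$ and $R_k:H_k\to H_k$ have norm at most $M$, and every function in the range of $\sigma_k$ vanishes outside $\Lambda_k$.
\item[(H3)] Each $\varphi\in\{l_k(t,\cdot),m_k\}$ is Fr\'echet differentiable on $L^2(\Lambda)$, depends only on $u|_{\Lambda_k}$, and satisfies
\[
|\varphi(u)|\le M,\qquad \|D\varphi(u)\|_\infty\le M,\qquad \|D\varphi(u)-D\varphi(v)\|\le M\|u-v\|.
\]
Moreover, $l_k$ is Borel measurable in $t$.
\end{itemize}

\begin{example}[Nagumo Equation]
Let $f(u)=-u(u-\frac12)(u-1)$ and $H_k=L^2(k-1,k)$, and let $\sigma_k$ be $\sigma_0>0$ times the inclusion. This gives space-time white noise. The choice $R_k=\sigma_0^{-1}\mathrm{Id}$ allows arbitrary $L^2$-valued controls, as in the simulations of \cite{SVW}. Replacing $\mathrm{Id}$ by an orthogonal projection gives control on a subset, or finitely many actuators per cell. Condition (H3) holds for $l_k(t,u)=\int_{k-1}^kl(t,x,u(x))\dd x$ if $l$, $\partial_ul$ and $\partial_u^2l$ are bounded, and likewise for $m_k$. A quadratic tracking cost therefore has to be truncated at large $|u|$.
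\end{example}

Let $V(t,u)$ be the optimal cost for the problem started from $u$ at time $t$.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). There are $K,\mu>0$, depending only on $f,M,\nu,T$, with the following properties. The function $V(t,\cdot)$ extends to a Fr\'echet differentiable function on $L^2(\Lambda)$ with $\|DV(t,u)\|_\infty\le K$, and
\begin{equation}\label{weighted}
\|DV(t,u)-DV(t,v)\|_\psi\le K\|u-v\|_\psi\qquad\text{whenever }\|\psi'\|_\infty\le\mu .
\end{equation}
The feedback $G^*:=-\nu^{-1}R^*\sigma^*DV$ generates the unique optimal control, and every admissible $\g$ satisfies
\begin{equation}\label{gap}
J(\g)-V(0,u)=\frac\nu2\,\mathbb E\int_0^T|\g_t-G^*(t,u_t^\g)|^2\dd t .
\end{equation}
\end{theorem}

Suppose that $h$ and $h'$ have supports at distance $r$. Then \eqref{weighted} with $\psi=-\mu\dist(\cdot,\operatorname{supp}h')$ gives
\[
|V(t,u+h+h')-V(t,u+h)-V(t,u+h')+V(t,u)|\le Ke^{-\mu r}\|h\|\,\|h'\|,
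\]
which is the exponentially decaying sensitivity of \cite{Sperl}.

For $r\in\mathbb N$, the \emph{window problem} at $k$ is the control problem on $(k-r-2,k+r+1)\cap\Lambda$, with Neumann boundary conditions, that retains only the data $\sigma_j,R_j,l_j,m_j$ with $|j-k|\le r$. After a translation it satisfies (H1)--(H3). Let $G^r_k(t,u)\in H_k$ be the $k$-th component of its optimal feedback, evaluated at the restriction of $u$, and let $G^r:=(G^r_k)_k$.

\begin{theorem}\label{thm:window}
Assume (H1)--(H3). There are $C,c>0$, depending only on $f,M,\nu,T$, such that
\[
\sup_{k,t,u}|G^r_k(t,u)-G^*_k(t,u)|\le Ce^{-cr}\qquad\text{and}\qquad J(G^r)-\inf_\g J(\g)\le CLe^{-cr}
\]
for all $L$, all $r$ and all initial states.
\end{theorem}

Thus windows of radius $O(\log(L/\varepsilon))$ suffice for a total error $\varepsilon$. By \eqref{gap}, replacing the maps $G_k^r$ by neural networks adds at most $\nu$ times the sum of their time-integrated mean square errors along the resulting trajectory.

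On the square $(0,L)^2$, conditions (H2) and (H3) have the same meaning. The index $k$ then runs over the unit squares, and $\Lambda_k$ is the $3\times3$ block around the square $k$.

\begin{theorem}\label{thm:2d}
There are $T,M,C,c>0$ such that for every $L$ there is a problem on $(0,L)^2$ with the following properties. It has $f(u)=u-u^3$, $\nu=1$ and $H_k=\mathbb R$, and it satisfies (H2) and (H3). If a feedback is optimal for the initial state $0$ and is $K$-Lipschitz from $L^2$ to $H$ at all times, then $K\ge c\log L-C$.
\end{theorem}

We rescale $\g$ and $J$, and enlarge $M$, so that from now on $\nu=1$ and $\|R\|\le1$. We set $A:=RR^*$. This operator is block diagonal and $0\le A\le\mathrm{Id}$.

\section{Optimal Laws for Short-Range Costs}\label{sec:abstract}

The state is a function of $Y=W+\int R\g\,\dd t$, so the state cost is a bounded functional $\Phi$ of $Y$. In this section we study the minimization of $\mathbb E[\Phi+\frac12\int|\g|^2\dd t]$ for general functionals $\Phi$, without any smoothness.

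\subsection{The Backward Equation}

Let $Y=(Y^k)$ be a cylindrical Wiener process on $H$ under $\mathbb P$. Let $\cF_0$ be a $\sigma$-field independent of $Y$, and let $(\cF_t)$ be the augmented filtration generated by $\cF_0$ and $Y$. A random variable \emph{lives on} $I\subset\mathbb Z$ if it is measurable with respect to $\cF_0$ and the processes $Y^k$, $k\in I$.

For a bounded $\cF_T$-measurable $\Phi$, we seek a bounded adapted $Q$ and a progressively measurable $Z$ with
\begin{equation}\label{bsde}
\dd Q_t=\tfrac12\langle Z_t,AZ_t\rangle\dd t+\langle Z_t,\dd Y_t\rangle,\qquad Q_T=\Phi .
\end{equation}
With $\mathcal E$ denoting the stochastic exponential, we set
\[
\cV(\Phi):=Q_0,\qquad P^\Phi:=\mathcal E\Big(-\int\langle AZ,\dd Y\rangle\Big)_T\,\mathbb P,\qquad W^\Phi:=Y+\int AZ\,\dd t .
\]
As recalled in the Appendix, $\cV(\Phi)$ is the optimal cost and $P^\Phi$ is the optimal law. Under $P^\Phi$, the process $W^\Phi$ is a Wiener process with the martingale representation property. We write $E^\Phi_t$, $\Var_t^\Phi$ and $\Cov_t^\Phi$ for conditional moments given $\cF_t$, and we define $\cD^\Phi X$ by
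\[
X=E_0^\Phi X+\int_0^T\langle\cD^\Phi X,\dd W^\Phi\rangle .
\]
The superscript $\Phi$ is usually omitted.

Restarting at time $t$, with $\cF_t$ as initial $\sigma$-field, gives another instance of the same setting. \emph{Hence every statement proved for $E_0$ also holds for $E_t$.}

For a process $\zeta$ let
\[
\|\zeta\|_q:=\Big\|\Big(\int_0^T|\zeta|^2\dd s\Big)^{1/2}\Big\|_{L^q},\qquad \|\zeta\|_*^2:=\sup_t\Big\|E_t\int_t^T|\zeta|^2\dd s\Big\|_\infty .
\]
We use three standard facts about BMO martingales \cite{Kaz,DT}.
\begin{itemize}
\item[(B1)] $E_t(\int_t^T|\zeta|^2\dd s)^n\le n!\,\|\zeta\|_*^{2n}$ for $n\in\mathbb N$.
\item[(B2)] $\|\int_0^T|\eta||\zeta|\dd s\|_{L^q}\le C_q\|\eta\|_q\|\zeta\|_*$ for $1\le q<\infty$.
\item[(B3)] If $\|\zeta\|_*\le a$, then $\rho=\mathcal E(\int\langle\zeta,\dd W\rangle)$ is a martingale and $E_t(\rho_T/\rho_t)^{1+\delta}\le C$, where $\delta,C>0$ depend only on $a$.
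\end{itemize}

Well-posedness of quadratic equations such as \eqref{bsde} is due to Kobylanski \cite{Kob}. The construction by small steps is Tevzadze's \cite{Tev}, and power series in BMO appear in \cite{KP}. We include the proof because we need constants that do not depend on $\Phi$.

\begin{lemma}\label{lem:bsde}
Equation \eqref{bsde} has a unique solution. For bounded $X$ the following hold.
\begin{itemize}
\item[(i)] $|\cV(\Phi+X)-\cV(\Phi)|\le\|X\|_\infty$. If $\|X\|_\infty\le a$, then $W^{\Phi+X}=W^\Phi+\int\gamma\,\dd t$ with $\|\gamma\|_*\le2\sqrt a$ under $P^\Phi$, and
\begin{equation}\label{change}
E_t^{\Phi+X}|F|\le C\big(E_t^\Phi|F|^{q_0}\big)^{1/q_0}
\end{equation}
for all $F$. The constant $C$ and the integer $q_0\ge2$ depend only on $a$.
\item[(ii)] Let $\|X\|_\infty\le1$, and define
\begin{equation}\label{recursion}
\Gamma_1:=X,\qquad\zeta_j:=\cD\Gamma_j,\qquad\Gamma_j:=-\frac12\sum_{i=1}^{j-1}\int_0^T\langle\zeta_i,A\zeta_{j-i}\rangle\dd t\quad(j\ge2).
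\end{equation}
Then $\|\zeta_j\|_*\le4^j$, $|E_0\Gamma_j|\le4^j$, and
\[
\cV(\Phi+\theta X)=\cV(\Phi)+\sum_{j\ge1}\theta^jE_0\Gamma_j\qquad\text{for }|\theta|<\tfrac14 .
\]
\item[(iii)] For bounded $X'$, the map $\theta\mapsto E_0^{\Phi+\theta X}X'$ is differentiable. Its derivative is bounded in absolute value by $(\Var_0^{\Phi+\theta X}X\cdot\Var_0^{\Phi+\theta X}X')^{1/2}$.
\item[(iv)] Suppose that $\Phi$ is the sum of two bounded variables living on $I$ and on $I^c$. Then, under $P^\Phi$ and given $\cF_0$, variables living on $I$ are independent of variables living on $I^c$. If $X$ lives on $I$, so does every $\Gamma_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For any solution, localization gives $\mathbb E_t\int_t^T\langle Z,AZ\rangle\dd s\le4\|Q\|_\infty$. Since $|AZ|^2\le\langle Z,AZ\rangle$, fact (B3) shows that $P^\Phi$ is a probability measure. The difference $(w,\zeta)$ of solutions for $\Phi+X$ and $\Phi$ satisfies
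\begin{equation}\label{diff}
\dd w=\tfrac12\langle\zeta,A\zeta\rangle\dd t+\langle\zeta,\dd W^\Phi\rangle,\qquad w_T=X .
\end{equation}
So $w$ is a bounded submartingale under $P^\Phi$. Exchanging the two solutions, we obtain
\begin{equation}\label{comparison}
E_t^{\Phi+X}X\le w_t\le E_t^\Phi X .
\end{equation}
This proves uniqueness. It also gives $E_t\int_t^T\langle\zeta,A\zeta\rangle\dd s\le4\|X\|_\infty$. Part (i) follows with $\gamma=A\zeta$, by (B3) and H\"older's inequality.

Next suppose that a solution exists for $\Phi$, and let $\|X\|_\infty\le1$. We have $\|\cD F\|_*^2=\sup_t\|\Var_tF\|_\infty$. By (B1), the numbers $a_j=\|\zeta_j\|_*$ therefore satisfy $a_1\le1$ and $a_j\le\sum_{i<j}a_ia_{j-i}$. They are bounded by the Catalan numbers, hence by $4^{j-1}$. Let $w_1(t)=E_tX$, and for $j\geq2$ let
\[
w_j(t)=-\frac12\sum_{i<j}E_t\int_t^T\langle\zeta_i,A\zeta_{j-i}\rangle\dd s .
\]
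Then $|w_j|\le4^{j-1}$. For $|\theta|<\frac14$, the pair $\sum_j\theta^j(w_j,\zeta_j)$ solves \eqref{diff} with terminal value $\theta X$. This proves (ii). It also proves existence, since every bounded $\Phi$ is reached from $0$ in finitely many such steps.

Now apply (ii), first at $\Phi+\theta X$ and then at $\Phi$:
\begin{align*}
E_0^{\Phi+\theta X}X'&=\frac{\cV(\Phi+\theta X+\theta X')-\cV(\Phi+\theta X-\theta X')}{2\theta}+O(\theta^2)\\
&=E_0X'-\theta E_0\int_0^T\langle\cD X,A\cD X'\rangle\dd t+O(\theta^2).
\end{align*}
Since $\Phi$ is arbitrary, the Cauchy-Schwarz inequality gives (iii).

For (iv), solve \eqref{bsde} for each summand in its own filtration. Since $A$ is block diagonal, the sum of the two solutions is the solution for $\Phi$. The density of $P^\Phi$ then factorizes, and the martingale representation of a variable living on $I$ takes place in the filtration of $I$.
\end{proof}

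\begin{definition}
Let $b\ge1$. We call $\Phi$ \emph{short-range} with constant $b$ if $\Phi=\sum_{k=1}^L\sum_{r\ge0}\Phi_{k,r}$, where $\Phi_{k,r}$ lives on $[k-r,k+r]$ and $\|\Phi_{k,r}\|_\infty\le be^{-r}$.
\end{definition}

The aim of this section is the following theorem, in which $b$ may be arbitrarily large.

\begin{theorem}\label{thm:variance}
Let $\Phi$ be short-range with constant $b$. Let $X=\sum_{k,r}X_{k,r}$, where $X_{k,r}$ lives on $[k-r,k+r]$ and $\|X_{k,r}\|_\infty\le c_ke^{-r}$. Then
\[
\Var_0^\Phi X\le C\sum_kc_k^2,
\]
where $C$ depends only on $b$.
\end{theorem}

For the rest of the section $\Phi$ is fixed. The constants $C,c>0$ depend only on $b$ and may change from line to line. All norms refer to $P=P^\Phi$.

We call any $\Phi'$ with $\|\Phi'-\Phi\|_\infty\le4b$ a \emph{neighbor} of $\Phi$, and we mark the associated objects by a prime. We take $q_0$ from Lemma \ref{lem:bsde}(i) with $a=4b$. Then \eqref{change} holds in both directions between $P$ and $P'$.

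For $z\in\mathbb Z$ let $X_z$ be the sum of all $\Phi_{k,r}$ with $k-r\le z<k+r$. Then
\begin{equation}\label{cut}
\|X_z\|_\infty\le b\sum_r2re^{-r}\le2b,
\end{equation}
and Lemma \ref{lem:bsde}(iv) applies to $\Phi-X_z$ with $I=(-\infty,z]$. We say that $\Phi-X_z$ is obtained by \emph{cutting at $z$}. Cutting at one or two points produces a neighbor. This is where the dimension enters.

Finally, let $[S]:=\|\cD S\|_*=\sup_t\|\Var_tS\|_\infty^{1/2}$. By (B1) and the Burkholder-Davis-Gundy inequality,
\begin{equation}\label{moments}
E_t|S-E_tS|^n\le C_n[S]^n,\qquad n\in\mathbb N .
\end{equation}

\subsection{A Law of Large Numbers}

We call $F_1,\dots,F_n$ \emph{separated} if they live on intervals that can be sorted into three classes, each consisting of pairwise disjoint intervals.

\begin{lemma}\label{lem:lln}
Let $F_1,\dots,F_n$ be separated and bounded by one, and let $\Phi'$ be a neighbor. Then, for every $t$ and almost surely,
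\[
\frac1n\sum_i|E_tF_i-E'_tF_i|\le Cn^{-c}.
\]
\end{lemma}

\begin{proof}
Let $S_1$ and $S_2$ be bounded and live on opposite sides of a cut. We claim that
\begin{equation}\label{doubling}
[S_1+S_2]\le(2-c)\max\{[S_1],[S_2]\}.
\end{equation}
Normalize the maximum to one, fix $t$, and put $\bar S_i=S_i-E_tS_i$. A tilde refers to the cut functional. By \eqref{moments} and \eqref{change}, all conditional moments of $\bar S_i$ are bounded by constants under both measures. For any $F$ with this property, \eqref{change} and the Cauchy-Schwarz inequality give
\[
\tilde E_tF^2\le C(E_tF^2)^{1/(2q_0)},\qquad E_tF^2\le C(\tilde E_tF^2)^{1/(2q_0)} .
\]
Let $d=E_t(\bar S_1-\bar S_2)^2$. Under $\tilde P$, the variables $\bar S_1$ and $\bar S_2$ are independent given $\cF_t$. Hence
\[
\tilde E_t(\bar S_i-\tilde E_t\bar S_i)^2\le\tilde E_t(\bar S_1-\bar S_2)^2\le Cd^{1/(2q_0)} .
\]
Returning to $P$, we find $\Var_tS_i\le E_t(\bar S_i-\tilde E_t\bar S_i)^2\le Cd^{1/(4q_0^2)}$. Together with the parallelogram identity, this yields
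\[
\Var_t(S_1+S_2)\le\min\big\{4-d,\;Cd^{1/(4q_0^2)}\big\}\le4-c,
\]
which proves \eqref{doubling}.

Apply \eqref{doubling} along a dyadic subdivision of each of the three classes. For every choice of signs, $S=\sum_i\pm F_i$ then satisfies $[S]\le Cn^{1-c}$. By \eqref{change} and \eqref{moments}, $|E_t'S-E_tS|\le C[S]$. It remains to maximize over the finitely many choices of signs.
\end{proof}

We need the same statement for martingale integrands. Set $q:=2q_0$ and
\[
\cT F:=(E_0F,\cD F),\qquad\|\cT F\|_s:=\|E_0F\|_{L^s}+\|\cD F\|_s .
\]

\begin{lemma}\label{lem:integrands}
Let $\Phi'$ be a neighbor, and consider variables with finite moments of all orders.
\begin{itemize}
\item[(i)] $\|\cT'F\|_s\le C\|F\|_{L^s}$ for $s\in\{q,2q\}$.
\item[(ii)] If $F_1,\dots,F_n$ are separated and $\|F_i\|_{L^{2q}}\le1$, then
\[
\frac1n\sum_i\|\cT F_i-\cT'F_i\|_q\le Cn^{-c}.
\]
\end{itemize}
\end{lemma}

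\begin{proof}
(i) Let $y_t=E'_tF$, $y^*=\sup_t|y_t|$ and $\eta=\cD'F$. By \eqref{change} and Doob's inequality, $\|y^*\|_{L^s}\le C\|F\|_{L^s}$. Also $\|\eta\|_s<\infty$, again by \eqref{change}. Since $\dd y=\langle\eta,\dd W+\gamma\,\dd t\rangle$, It\^o's formula gives
\[
\int_0^T|\eta|^2\dd t\le(y^*)^2+2\Big|\int_0^Ty\langle\eta,\dd W\rangle\Big|+2y^*\int_0^T|\eta||\gamma|\dd t .
\]
Take norms in $L^{s/2}$, and use the Burkholder-Davis-Gundy inequality and (B2). We obtain $\|\eta\|_s^2\le\|y^*\|_{L^s}^2+C\|y^*\|_{L^s}\|\eta\|_s$, which proves (i).

(ii) Suppose first that $|F_i|\le1$. The process $d_i(t)=E_tF_i-E'_tF_i$ vanishes at $T$ and satisfies
\[
\dd d_i=\langle\cD F_i-\cD'F_i,\dd W\rangle-\langle\cD'F_i,\gamma\rangle\dd t .
\]
By It\^o's formula and (i),
\[
Ed_i(0)^2+\|\cD F_i-\cD'F_i\|_2^2=2E\int_0^Td_i\langle\cD'F_i,\gamma\rangle\dd t\le C\Big(E\int_0^Td_i^2|\gamma|^2\dd t\Big)^{1/2}.
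\]
Lemma \ref{lem:lln} gives the pointwise bound $\frac1n\sum_id_i(t)^2\le Cn^{-c}$. Averaging over $i$ proves (ii) with $\|\cdot\|_2$ in place of $\|\cdot\|_q$. Interpolation with (i) for $s=2q$ then gives (ii) for variables bounded by one.

In general, split $F_i$ at the level $\lambda$ and use $\|F_i\mathbf 1_{|F_i|>\lambda}\|_{L^q}\le1/\lambda$. By (i), the average is at most $C(\lambda n^{-c}+1/\lambda)$. Choose $\lambda=n^{c/2}$.
\end{proof}

\subsection{Decay of Correlations}

The next proposition is the central step. Its proof shows that a given bounded variable hardly notices a cut, for most positions of the cut.

\begin{proposition}\label{prop:mixing}
Let $F$ and $F'$ be bounded by one and live on $(-\infty,a]$ and $[a+n,\infty)$, where $a\in\mathbb Z$ and $n\geq1$. Then, almost surely,
\[
|\Cov_0(F,F')|\le Ce^{-c\sqrt{\log n}} .
\]
\end{proposition}

\begin{proof}
We may assume $n\ge4$. Let $N$ be the largest integer with $2^{N(N+1)}\le n$, and set $\ell=2^N$. Let $\hat X_z$ be $-1/(2b)$ times the sum of those terms of $X_z$ that have $2r\le\ell$. Then $\hat X_z$ lives on $[z-\ell,z+\ell]$, and
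\begin{equation}\label{truncated}
\|\hat X_z\|_\infty\le1,\qquad\|X_z+2b\hat X_z\|_\infty\le Ce^{-\ell/4}.
\end{equation}
Let $\Gamma_{z,j}$ and $\zeta_{z,j}$ be given by \eqref{recursion} for $X=\hat X_z$. Let $\Gamma'_{z,j}$ and $\zeta'_{z,j}$ be the same objects at a neighbor $\Phi'$. By Lemma \ref{lem:bsde}(ii), (B1) and \eqref{change}, we have under $P$
\begin{equation}\label{sizes}
\|\zeta'_{z,j}\|_*\le C4^j,\qquad\|\Gamma'_{z,j}\|_{L^{2q}}\le C8^j .
\end{equation}

\emph{Step 1: the Taylor coefficients.} Define
\[
\epsilon_j:=\sup\frac1{|I|}\sum_{z\in I}\|\cT\Gamma_{z,j}-\cT'\Gamma'_{z,j}\|_q ,
\]
where the supremum runs over all neighbors $\Phi'$ and all intervals $I$ of $\ell^{j+1}$ integers. The number $\epsilon_j$ also bounds the average over any interval whose length is a multiple of $\ell^{j+1}$. We claim that
\begin{equation}\label{coefficients}
\epsilon_j\le C_1^j\ell^{-c},
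\end{equation}
where $C_1$ and $c$ do not depend on $j$.

Split $I$ into $\ell$ blocks $B$ of length $\ell^j$. Let $B^+$ be $B$ enlarged by $\ell$ on each side. Let $\Phi^B$ be the neighbor obtained by cutting at both ends of $B^+$, with associated objects $\Gamma^B_{z,j}$ and $\zeta^B_{z,j}$. For $z\in B$, the variable $\Gamma^B_{z,j}$ lives on $B^+$, by Lemma \ref{lem:bsde}(iv). We write
\[
\cT\Gamma_{z,j}-\cT'\Gamma'_{z,j}=(\cT-\cT')\Gamma^B_{z,j}+\cT(\Gamma_{z,j}-\Gamma^B_{z,j})-\cT'(\Gamma'_{z,j}-\Gamma^B_{z,j}).
\]

Choosing one $z$ from each block gives a separated family of $\ell$ variables $\Gamma^B_{z,j}$. By Lemma \ref{lem:integrands}(ii) and \eqref{sizes}, the first term thus has average norm at most $C8^j\ell^{-c}$.

The other two terms vanish for $j=1$. For $j\ge2$ we use Lemma \ref{lem:integrands}(i), the bilinear form of \eqref{recursion}, (B2) and \eqref{sizes}. They bound the norms of these terms by
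\[
C\sum_{i<j}4^{j-i}\big(\|\zeta_{z,i}-\zeta^B_{z,i}\|_q+\|\zeta_{z,i}-\zeta'_{z,i}\|_q\big).
\]
Both $\Phi^B$ and $\Phi'$ are neighbors that do not depend on $z\in B$, and $|B|$ is a multiple of $\ell^{i+1}$. So the average of the bracket over $B$ is at most $2\epsilon_i$. Altogether,
\[
\epsilon_j\le C8^j\ell^{-c}+C\sum_{i<j}4^{j-i}\epsilon_i,
\]
and \eqref{coefficients} follows by induction.

\emph{Step 2: continuation to the full cut.} Fix a neighbor $\Phi'$ and an interval $I\subset[a,a+n-1]$ of $\ell^{N+1}$ integers. Let
\[
h_z(\theta):=\cV(\Phi'+\theta\hat X_z)-\cV(\Phi')-\cV(\Phi+\theta\hat X_z)+\cV(\Phi).
\]
We regard $h=(h_z)_{z\in I}$ as a function with values in the Banach space with norm $|I|^{-1}\sum_z\|h_z\|_{L^1}$. Apply Lemma \ref{lem:bsde}(i) and (ii) at each real $\theta$. They show that $h$ extends holomorphically to the complex $\frac18$-neighborhood of $[0,2b]$, with norm at most $C$.

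The $j$-th Taylor coefficient of $h$ at $0$ has norm at most $2\cdot4^j$. For $j\le N$ it also has norm at most $\epsilon_j$. Since $\ell=2^N$, it follows that
\[
\|h(\theta)\|\le C\ell^{-c}\qquad\text{for }|\theta|\le(16+2C_1)^{-1}.
\]
We apply Hadamard's three circles theorem along a chain of discs from $0$ to $2b$. The chain depends only on $b$. We conclude that $\|h(2b)\|\le C\ell^{-c}$, with a smaller $c$.

\emph{Step 3: conclusion.} Take $\Phi'=\Phi+s\Psi$ with $\|\Psi\|_\infty\le1$ and $0<s\le\frac18$. By \eqref{truncated} and Lemma \ref{lem:bsde}(i) and (ii),
\[
h_z(2b)=s\big(E_0^{\Phi-X_z}\Psi-E_0\Psi\big)+O(s^2+e^{-\ell/4}).
\]
Choosing $s=\ell^{-c/2}/8$ and decreasing $c$, we get
\[
\frac1{|I|}\sum_{z\in I}\|E_0^{\Phi-X_z}\Psi-E_0\Psi\|_{L^1}\le C\ell^{-c}.
\]
We use this for $\Psi=F$, $F'$ and $FF'$. After a cut at any $z\in I$, the conditional covariance of $F$ and $F'$ vanishes. Hence $\|\Cov_0(F,F')\|_{L^1}\le C2^{-cN}$. The same bound holds after conditioning $\mathbb P$ on any event of $\cF_0$ with positive probability, so it holds almost surely. Finally, $N\ge c\sqrt{\log n}$.
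\end{proof}

\subsection{The Variance Bound}

We finish with a recursion over scales, in the manner of Ibragimov \cite{Ibr}.

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Let $S_1$ and $S_2$ be bounded and live on half-lines at distance $n$, with $[S_i]\le1$. Truncate $S_i-E_tS_i$ at a level $\lambda\ge1$, and apply Proposition \ref{prop:mixing} in the setting restarted at $t$. By \eqref{moments}, this bounds $|\Cov_t(S_1,S_2)|$ by $C\lambda^2e^{-c\sqrt{\log n}}+C/\lambda$. Optimizing in $\lambda$ and using homogeneity, we obtain
\begin{equation}\label{relative}
|\Cov_t(S_1,S_2)|\le Ce^{-c\sqrt{\log n}}\,[S_1][S_2].
\end{equation}

Fix $r$. Let $\kappa(n)$ be the least constant such that
\[
\Big[\sum_{k\in I}F_k\Big]\le\kappa(n)\Big(\sum_{k\in I}\|F_k\|_\infty^2\Big)^{1/2}
\]
for all intervals $I$ with $|I|\le n$ and all $F_k$ living on $[k-r,k+r]$. Clearly $\kappa(n)\le\sqrt n$.

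Let $n\ge C_2(r+1)^2$, where $C_2$ is a large absolute constant, and let $2n/3<|I|\le n$. The middle third of $I$ contains an interval of $\lceil\sqrt n\rceil$ indices that carries at most a fraction $Cn^{-1/2}$ of $\sum\|F_k\|_\infty^2$. This interval and the two remaining parts of $I$ each have length at most $2n/3$. The sums over the two remaining parts live at distance at least $\sqrt n/2$ from each other. We use \eqref{relative} for these two sums and the triangle inequality for the middle one. This gives
\[
\kappa(n)\le\big(1+Ce^{-c\sqrt{\log n}}+Cn^{-1/4}\big)\,\kappa(2n/3).
\]
The product of these factors along a geometric sequence is bounded, because $\sum_je^{-c\sqrt j}<\infty$. Thus $\kappa(n)\le C(r+1)$ for all $n$, and
\[
[X]\le C\sum_r(r+1)e^{-r}\Big(\sum_kc_k^2\Big)^{1/2}. \qedhere
\]
\end{proof}

\section{Pathwise Estimates for the State Equation}\label{sec:pathwise}

In this section and the next, constants depend only on $f$, $M$ and $T$, and all weights satisfy $\|\psi'\|_\infty\le1$. Since $\sigma$ is bounded and $\Lambda$ is an interval, the stochastic convolution has continuous paths in $C(\bar\Lambda)$. After subtracting it, \eqref{state} is solved path by path in $C([0,T];C(\bar\Lambda))$; see \cite{Cerrai}.

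Let $\omega(y):=1+y^{\deg f-1}$. By (H1),
\begin{equation}\label{dissipative}
\int_0^1f'(y+s(\tilde y-y))\dd s\le C-c\,(\omega(y)+\omega(\tilde y)),\qquad|f'(y)-f'(\tilde y)|\le C(\omega(y)+\omega(\tilde y))|y-\tilde y| .
\end{equation}
For Lipschitz $\chi$, integration by parts gives $\int\chi^2\xi\Delta\xi\le\|\chi'\xi\|^2$. Suppose that
\[
\partial_s\xi=\Delta\xi+a\xi+F_1+\sqrt{\bar\omega}\,F_2\quad\text{on }[t,t'],
\]
with bounded functions $\bar\omega\ge1$ and $a\le C-c\bar\omega$. Testing with $e^{2\psi}\xi$ then yields
\begin{equation}\label{energy}
\sup_s\|\xi_s\|_\psi^2+\int\|\sqrt{\bar\omega}\,\xi\|_\psi^2\dd s\le C\Big(\|\xi_t\|_\psi^2+\Big(\int\|F_1\|_\psi\dd s\Big)^2+\int\|F_2\|_\psi^2\dd s\Big).
\end{equation}

\subsection{Stability of the Adjoint Equation}

Let $(u_s)_{s\ge t}$ be the uncontrolled solution driven by $Y$ and started from $u$ at time $t$. Its cost is
\[
\Phi^{t,u}:=\sum_k\phi_k,\qquad\phi_k:=\int_t^Tl_k(s,u_s)\dd s+m_k(u_T).
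\]
As in \cite{SVW}, we use the pathwise adjoint equation
\begin{equation}\label{adjoint}
-\partial_sp=\Delta p+f'(u_s)p+F_s,\qquad F_s=\sum_kDl_k(s,u_s),\qquad p_T=\sum_kDm_k(u_T).
\end{equation}
Since $f'$ is bounded above, the maximum principle gives $\|p_s\|_\infty\le C$. The derivative of $\Phi^{t,u}$ with respect to $u$ in the direction $h\in C(\bar\Lambda)$ is $\partial_h\Phi^{t,u}=\langle p_t,h\rangle$.

\begin{lemma}\label{lem:adjoint}
Let $u$ and $\tilde u$ solve \eqref{state} on $[t,t']$ with the same noise and with controls $\g$ and $\tilde\g$. Let $p$ and $\tilde p$ solve the corresponding equations \eqref{adjoint} on $[t,t']$, with any sources $F$, $\tilde F$ and any terminal values that are bounded by $C$. Set
\[
d:=\|u_t-\tilde u_t\|_\psi+\int_t^{t'}\|\sigma R(\g-\tilde\g)\|_\psi\dd s .
\]
Then $\sup_s\|u_s-\tilde u_s\|_\psi\le Cd$ and
\[
\sup_s\|p_s-\tilde p_s\|_\psi\le C\Big(d+\|p_{t'}-\tilde p_{t'}\|_\psi+\int_t^{t'}\|F-\tilde F\|_\psi\dd s\Big).
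\]
\end{lemma}

\begin{proof}
Let $\bar\omega=\omega(u)+\omega(\tilde u)$. By \eqref{dissipative}, estimate \eqref{energy} applies to $u-\tilde u$. It gives the first claim, and also $\int\|\sqrt{\bar\omega}(u-\tilde u)\|_\psi^2\dd s\le Cd^2$. Next,
\[
f'(u)p-f'(\tilde u)\tilde p=\tfrac12(f'(u)+f'(\tilde u))(p-\tilde p)+\tfrac12(f'(u)-f'(\tilde u))(p+\tilde p).
\]
The last term is bounded by $C\bar\omega|u-\tilde u|$. Apply \eqref{energy} to $p-\tilde p$ in reversed time.
\end{proof}

\subsection{Dependence on Distant Noise}

Superlinear damping limits the influence of distant forcing, however large that forcing is. This is the Keller-Osserman mechanism; see \cite{MW} for its use in SPDEs.

\begin{lemma}\label{lem:screening}
Let $x_0\in\bar\Lambda$ and $\varrho>1$. Let $u$ and $\tilde u$ be uncontrolled solutions whose domains, initial values and noise terms agree in $\{|x-x_0|<\varrho\}$. Then
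\[
|u_s(x)-\tilde u_s(x)|\le Ce^{-2(\varrho-|x-x_0|)}\qquad\text{for }|x-x_0|\le\varrho-1 .
\]
\end{lemma}

\begin{proof}
Extend both solutions by even reflection, and translate $x_0$ to $0$. By \eqref{dissipative}, the difference $v$ solves $\partial_sv=\Delta v+av$ on $\{|x|<\varrho\}$, with $a\le C-cv^2$ and zero initial value. The function
\[
\bar v(x)=C_0\big(1+(\varrho-x)^{-1}+(\varrho+x)^{-1}\big)
\]
satisfies $\bar v''\le2\bar v^3/C_0^2$ and $\bar v\le\bar v^3/C_0^2$. For large $C_0$ we thus have $\bar v''+C\bar v-c\bar v^3\le0$. By comparison $|v|\le\bar v$, so $|v|\le3C_0$ on $\{|x|\le\varrho-1\}$. On this smaller interval, compare $\pm v$ with $6C_0e^{(C+4)s}e^{-2(\varrho-1)}\cosh(2x)$.
\end{proof}

\begin{proposition}\label{prop:shortrange}
The functional $\Phi^{t,u}$ is short-range, with a constant independent of $L$, $t$ and $u$. The variable $\partial_h\Phi^{t,u}$ has a decomposition as in Theorem \ref{thm:variance}, with $\sum_kc_k^2\le C\|h\|^2$.
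\end{proposition}

\begin{proof}
Let $\tilde u$ be the solution that has the same initial value and is driven only by the $Y^j$ with $|j-k|\le r$. Let $\phi_k^r$ be $\phi_k$ evaluated along $\tilde u$. This variable lives on $[k-r,k+r]$ and equals $\phi_k$ for $r\ge L$. Put $\psi(x)=-|x-k|$. We show that
\begin{equation}\label{telescoping}
|\phi_k-\phi_k^r|\le Ce^{-r},\qquad|\partial_h\phi^r_k|\le C\|h\|_\psi,\qquad|\partial_h\phi_k-\partial_h\phi_k^r|\le Ce^{-r}\|h\|_\psi .
\end{equation}
Both claims then follow by telescoping in $r$, since $\sum_k\|e^{-|\cdot-k|}h\|^2\le C\|h\|^2$.

Let $\xi$ solve $\partial_s\xi=\Delta\xi+f'(u)\xi$ with $\xi_t=h$, and define $\tilde\xi$ in the same way from $\tilde u$. Then
\[
\partial_h\phi_k=\int_t^T\langle Dl_k(s,u_s),\xi_s\rangle\dd s+\langle Dm_k(u_T),\xi_T\rangle,
\]
and similarly for $\phi_k^r$. So \eqref{energy} gives the second bound in \eqref{telescoping}. For the other two we may now assume $r\ge5$. Lemma \ref{lem:screening} with $\varrho=r-1$ gives
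\[
|u-\tilde u|\le Ce^{-2(r-|x-k|)}\qquad\text{for }|x-k|\le r-2,
\]
which implies the first bound.

For the third bound let $\chi(x)=(e^{-2|x-k|}-e^{-2(r-2)})_+$. On the support of $\chi$, the functions $\omega(u)$ and $\omega(\tilde u)$ are comparable, and
\[
\chi|u-\tilde u|\le Ce^{-r}e^\psi,\qquad|\chi'|\le2\chi+Ce^{-r}e^\psi .
\]
The difference $\eta=\xi-\tilde\xi$ starts from zero and solves
\[
\partial_s\eta=\Delta\eta+f'(u)\eta+(f'(u)-f'(\tilde u))\tilde\xi .
\]
We test with $\chi^2\eta$ and use \eqref{dissipative} and Young's inequality. The result is
\[
\frac{\dd}{\dd s}\|\chi\eta\|^2\le C\|\chi\eta\|^2+Ce^{-2r}\big(\|\eta\|_\psi^2+\|\sqrt{\omega(\tilde u)}\,\tilde\xi\|_\psi^2\big).
\]
By \eqref{energy} for $\xi$ and $\tilde\xi$, the time integral of the bracket is at most $C\|h\|_\psi^2$. Hence $\|\chi\eta_s\|\le Ce^{-r}\|h\|_\psi$. Since $\chi\ge c$ on $\Lambda_k$, the third bound follows from (H3).
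\end{proof}

\section{Locality of the Optimal Feedback}\label{sec:feedback}

\subsection{A Uniform Lipschitz Bound}

We apply Section \ref{sec:abstract} on $[t,T]$ with trivial initial $\sigma$-field, and set
\[
V(t,u):=\cV(\Phi^{t,u}),\qquad U(t,u):=E^{\Phi^{t,u}}p_t .
\]
Lemma \ref{lem:verification} below shows that $V$ is the value function. By Lemma \ref{lem:adjoint}, the adjoint state $p_t=p_t^u$ is pathwise Lipschitz in $u$. Therefore
\[
|\Phi^{t,u+h}-\Phi^{t,u}-\langle p^u_t,h\rangle|\le C\|h\|^2 .
\]
By Lemma \ref{lem:bsde}(ii), $U$ is thus the gradient of $V$. Clearly $\|U\|_\infty\le C$.

\begin{proposition}\label{prop:lipschitz}
There is $K_0\geq1$, independent of $L$, such that $\|U(t,u)-U(t,v)\|\le K_0\|u-v\|$.
\end{proposition}

\begin{proof}
Let $X=\Phi^{t,u}-\Phi^{t,v}$ and $\Phi_\theta=\Phi^{t,v}+\theta X$. For $0\le\theta\le1$, the functional $\Phi_\theta$ is a convex combination of short-range functionals, so it is short-range with the same constant. Moreover,
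\[
X=\int_0^1\partial_{u-v}\Phi^{t,v+s(u-v)}\dd s .
\]
Theorem \ref{thm:variance} and Proposition \ref{prop:shortrange} give
\[
\Var^{\Phi_\theta}X\le C\|u-v\|^2,\qquad\Var^{\Phi_\theta}\langle p^v_t,h\rangle\le C\|h\|^2 .
\]
Now write
\[
\langle U(t,u)-U(t,v),h\rangle=E^{\Phi_1}\langle p_t^u-p_t^v,h\rangle+(E^{\Phi_1}-E^{\Phi_0})\langle p_t^v,h\rangle .
\]
Each term is at most $C\|u-v\|\|h\|$, the first by Lemma \ref{lem:adjoint} and the second by Lemma \ref{lem:bsde}(iii).
\end{proof}

In particular, $V$ and $U$ extend continuously to $L^2(\Lambda)$, and $U=DV$ there. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:verification}
The closed loop equation for $G^*=-R^*\sigma^*U$ has a unique solution from each $(t,u)$. Identity \eqref{gap} holds from every initial time, so $V$ is the value function. Along a closed loop solution, $U(s,u_s)$ is the conditional expectation of $p_s$ given the noise up to time $s$.
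\end{lemma}

\subsection{Exponential Weights}

We proceed backward over short time intervals, as in Delarue's treatment of forward-backward equations \cite{Del}. Each step increases the weighted Lipschitz constant. Proposition \ref{prop:lipschitz} lets us restore the constant at the price of a smaller decay rate.

With Theorem \ref{thm:window} in mind, we also consider the problem in which $l_k$ and $m_k$ are set to zero for all $k$ in some index set. Let $\tilde U$ be the gradient of its value function, and let $\mathcal O$ be the union of the corresponding sets $\Lambda_k$. The index set may be empty.

\begin{lemma}\label{lem:short}
Let $\kappa\ge1$ and $\eta\ge0$. Suppose that
\[
\|U(t',u)-\tilde U(t',v)\|_\psi\le\kappa\|u-v\|_\psi+\eta\qquad\text{for all }u,v.
\]
Then, for $0\le t'-t\le c/\kappa$,
\[
\|U(t,u)-\tilde U(t,v)\|_\psi\le C\big(\kappa\|u-v\|_\psi+\eta+\|\mathbf 1_{\mathcal O}\|_\psi\big).
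\]
\end{lemma}

\begin{proof}
By density we may take $u$ and $v$ continuous. Run the two closed loop equations from $(t,u)$ and $(t,v)$ with the same noise. Equation \eqref{adjoint} is linear in $p$. By the tower property, the representation in Lemma \ref{lem:verification} therefore remains true on $[t,t']$ if $p$ is given the terminal value $U(t',u_{t'})$ at time $t'$. The same holds for $\tilde U$.

Let $y=\sup_{t\le s\le t'}\mathbb E\|U(s,u_s)-\tilde U(s,\tilde u_s)\|_\psi$, which is finite. By (H2), $\sigma A\sigma^*$ is bounded for $\|\cdot\|_\psi$. So the quantity $d$ of Lemma \ref{lem:adjoint} satisfies
\[
\mathbb Ed\le\|u-v\|_\psi+C(t'-t)y .
\]
By (H3), $\|F_s-\tilde F_s\|_\psi\le C(\|u_s-\tilde u_s\|_\psi+\|\mathbf 1_{\mathcal O}\|_\psi)$. Lemma \ref{lem:adjoint} now gives
\[
y\le C(\kappa\,\mathbb Ed+\eta+\|\mathbf 1_{\mathcal O}\|_\psi).
\]
If $\kappa(t'-t)$ is small, the term containing $y$ can be absorbed on the left.
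\end{proof}

\begin{lemma}\label{lem:reset}
Let $\Theta:L^2(\Lambda)\to L^2(\Lambda)$ be $K_0$-Lipschitz. Suppose that $\Theta$ is $K_1$-Lipschitz for all norms $\|\cdot\|_\psi$ with $\|\psi'\|_\infty\le\mu$. Then $\Theta$ is $3K_0$-Lipschitz for all these norms with $\|\psi'\|_\infty\le\mu'$, where $\mu'>0$ depends only on $K_0$, $K_1$ and $\mu$.
\end{lemma}

\begin{proof}
Partition $\Lambda$ by a grid of mesh $\ell$ into intervals $B$, and let $B^+$ be the $\ell$-neighborhood of $B$. Put $w=u-v$. We change $v$ into $u$ first on $B^+$ and then on its complement. This gives
\[
\|\mathbf 1_B(\Theta(u)-\Theta(v))\|\le K_0\|\mathbf 1_{B^+}w\|+K_1\|e^{-\mu\dist(\cdot,B)}\mathbf 1_{\Lambda\setminus B^+}w\| .
\]
Let $\mu'=\min\{\mu/2,1/(4\ell)\}$ and $\|\psi'\|_\infty\le\mu'$. Then $\sup_B\psi\le\psi(x)+\frac14+\mu'\dist(x,B)$ for all $x$. Multiply the last display by $e^{\sup_B\psi}$ and take the Euclidean norm over $B$:
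\[
\|\Theta(u)-\Theta(v)\|_\psi\le\Big(\sqrt{3e}\,K_0+K_1\Big(2\sqrt e\sum_{j\ge1}e^{-\mu j\ell}\Big)^{1/2}\Big)\|w\|_\psi .
\]
Since $\sqrt{3e}<3$, it suffices to choose $\ell$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only \eqref{weighted} remains to be shown. We enlarge $K_0$ so that $U(T,\cdot)=\sum_kDm_k$ is $3K_0$-Lipschitz for all weights with $\|\psi'\|_\infty\le1$.

Suppose that $U(t',\cdot)$ is $3K_0$-Lipschitz for all weights of slope at most $\mu_i$. Apply Lemma \ref{lem:short} with $\tilde U=U$ and $\eta=0$. It gives the constant $3CK_0$ for the same weights on $[t'-\tau,t']$, where $\tau=c/(3K_0)$. At time $t'-\tau$, Proposition \ref{prop:lipschitz} and Lemma \ref{lem:reset} restore the constant $3K_0$ for slopes up to some $\mu_{i+1}>0$. The step length $\tau$ does not change. After at most $\lceil T/\tau\rceil$ steps we obtain \eqref{weighted}, with $K$ and $\mu$ independent of $L$.
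\end{proof}

\subsection{Reduction to Windows}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Let $\|\psi'\|_\infty\le\mu$ and $\eta(t)=\sup_u\|U(t,u)-\tilde U(t,u)\|_\psi$. By Theorem \ref{thm:main}, Lemma \ref{lem:short} applies with $\kappa=K$ and $\eta=\eta(t')$. Since $\eta(T)\le C\|\mathbf 1_{\mathcal O}\|_\psi$, a bounded number of steps gives
\begin{equation}\label{deletion}
\sup_{t,u}\|U(t,u)-\tilde U(t,u)\|_\psi\le C\|\mathbf 1_{\mathcal O}\|_\psi .
\end{equation}

Fix $k$. All feedback components are bounded by $C$, so we may assume $r\ge20$. In both the full problem and the window problem at $k$, delete the costs with $|j-k|>r/2$. By \eqref{deletion} with $\psi=-\mu|\cdot-k|$, this changes each gradient by at most $Ce^{-\mu r/2}$ in $L^2(\Lambda_k)$.

It remains to compare the two reduced problems. Drive their uncontrolled equations by the same $Y$. Their domains, initial values and noise terms agree in $\{|x-k|<r-1\}$. By Lemma \ref{lem:screening}, their pathwise costs differ by at most $\varepsilon:=Cre^{-r}$. By Lemma \ref{lem:bsde}(i), the difference $\varphi(u)$ of their value functions at time $t$ satisfies $|\varphi|\le\varepsilon$ everywhere. Its gradient is $2K$-Lipschitz. Taylor's formula gives $s\|D\varphi(u)\|\le2\varepsilon+Ks^2$ for all $s>0$, and so $\|D\varphi(u)\|\le\sqrt{8K\varepsilon}$.

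The $k$-th feedback component depends only on the gradient on $\Lambda_k$, so the first estimate follows. The feedback $G^r$ is bounded and Lipschitz, hence it generates an admissible control. The second estimate now follows from \eqref{gap}.
\end{proof}

\section{A Phase Transition in Two Dimensions}\label{sec:2d}

We construct a problem whose optimal law has long-range order, using Peierls' argument \cite{Pei}. A uniformly Lipschitz feedback cannot create such order in finite time. A similar obstruction for diffusion models is discussed in \cite{Zhang}.

\begin{proof}[Proof of Theorem \ref{thm:2d}]
Let $x_k$ be the centers of the unit squares. Let $e_k=e(\cdot-x_k)$, where $e$ is smooth, is supported in $\{|x|_\infty\le\frac18\}$ and has $\|e\|=1$. Set $\sigma_k1=e_k$, $R_k=1$ and $l_k=0$. Choose a smooth odd $\vartheta:\mathbb R\to[-1,1]$ that equals $1$ on $[1,\infty)$. Let
\[
S_k(u)=\vartheta\Big(\frac{\langle u,e_k\rangle}{\delta\sqrt T}\Big),\qquad m_k=-\frac\beta2\sum_{j\sim k}S_jS_k,
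\]
where $j\sim k$ denotes nearest neighbors. We will choose $\beta$ large, then $\delta$ small, and then $T\le1$ small, all independently of $L$. Then (H2) and (H3) hold with $M$ independent of $L$.

Let $\Phi=\Phi^{0,0}$, and write $S_k$ for $S_k(u_T)$. By the Bou\'e-Dupuis formula \cite{BD}, the optimal cost is $-\log\mathbb Ee^{-\Phi}$. The expected control cost dominates the relative entropy of the law of $Y=W+\int\g\,\dd t$. By the Gibbs variational principle, every optimal control therefore gives $Y$ the law $P=e^{-\Phi}\mathbb P/\mathbb Ee^{-\Phi}$.

\emph{Step 1: reduction to a spin system.} Let $S_k^r$ be computed from the solution driven only by the $Y^j$ with $|j-k|_\infty\le r$. It is an odd function of these processes. The omitted noise vanishes on $\{|x-x_k|_\infty<r+\frac78\}$. We repeat the proof of Lemma \ref{lem:screening}, summing each barrier over the two coordinates. The first barrier bounds the difference of the solutions by $C$ on $\{|x-x_k|_\infty\le r+\frac12\}$. In the second barrier we replace the rate $2$ by $T^{-1/2}$. This bounds the difference by $Ce^{-(r+3/8)/\sqrt T}$ on the support of $e_k$. Hence
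\[
|S_k-S_k^r|\le\eta e^{-r},\qquad\text{where }\eta\to0\text{ as }T\to0\text{ for fixed }\delta .
\]
Put $s_k=S_k^0$, which depends on $Y^k$ alone. Telescoping in $r$ gives
\[
\Phi=-\beta\sum_{\{j,k\}:\,j\sim k}s_js_k+\Psi .
\]
Here $\Psi$ contains one term for each edge and each $r\ge1$. That term is bounded by $C\beta\eta e^{-r}$. It is an even function of the $Y^i$ in a rectangle around the edge, with sides at most $2r+2$.

We take $\eta$ so small that two properties hold. Reversing the signs of the $Y^k$ on a set $\mathcal Q$ changes $\Psi$ by at most the number $|\partial\mathcal Q|$ of edges leaving $\mathcal Q$. Changing a single $Y^k$ arbitrarily changes $\Phi$ by at most $8\beta+1$.

Call $k$ \emph{undecided} if $|s_k|<1$. On the event $\sup_t|Y^k_t|\le1$, the solution driven by $Y^k$ alone differs from $e_kY^k$ by at most $CT$, by the maximum principle. Hence $\mathbb P(|s_k|<1)\le2\delta$ for small $T$. Under $P$, and given all other processes, $k$ is thus undecided with probability at most $\varepsilon:=2\delta e^{8\beta+1}$.

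\emph{Step 2: long-range order.} Call an edge \emph{bad} if $s_js_k\ne1$. Suppose that all $n=|\partial\mathcal Q|$ edges leaving $\mathcal Q$ are bad. If at least $3n/4$ of them have $s_js_k=-1$, then reversing the signs on $\mathcal Q$ lowers $\Phi$ by at least $(\beta-1)n$. This reversal preserves $\mathbb P$. Otherwise at least $n/16$ of the at most $2n$ endpoints are undecided. Consequently,
\[
P(\text{all edges of }\partial\mathcal Q\text{ are bad})\le e^{-(\beta-1)n}+4^n\varepsilon^{n/16}.
\]

Let $j\ne k$ be arbitrary sites. If $s_js_k\ne1$, then a minimal cutset $\partial\mathcal Q$ of bad edges separates them. A minimal cutset of size $n$ is dual to a loop or to a path between boundary points. If $n<L/2$, it passes within distance $Cn$ of $j$ or $k$. In all cases there are therefore at most $Cn^23^n$ such cutsets. For large $\beta$ and small $\delta$, summation over $n$ gives $P(s_js_k\ne1)\le\frac1{10}$. With $\eta\le\frac1{10}$ we conclude that $E[S_jS_k]\ge\frac12$. By symmetry $ES_k=0$, and so
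\begin{equation}\label{order}
\Var\Big(\sum_kS_k\Big)\ge\tfrac12(L^4-L^2).
\end{equation}

\emph{Step 3: Lipschitz feedbacks.} Suppose that an optimal feedback is $K$-Lipschitz. Since $f'\le1$, shifting $W$ by $\int\gamma\,\dd t$ changes the closed loop state at time $T$ by at most $\sqrt Te^{(1+K)T}\|\gamma\|_{L^2(0,T;H)}$ in $L^2$. The function $\sum_kS_k$ is $CL$-Lipschitz on $L^2$. The Gaussian Poincar\'e inequality gives $\Var(\sum_kS_k)\le CL^2e^{2KT}$. Comparison with \eqref{order} completes the proof.
\end{proof}

\section{Conclusion and Outlook}

Under (H1)--(H3), the optimal feedback on an interval is exponentially local, uniformly in the length of the interval and for arbitrary nonconvex costs in this class. Up to a total error $\varepsilon$, the control problem splits into $L$ separate problems on intervals of length $O(\log(L/\varepsilon))$. This supports the use of networks with local receptive fields in one dimension. It does not show that pointwise feedback is optimal, and it says nothing about the convergence of training.

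Three restrictions remain. The state costs are bounded, which is used in \eqref{cut}. The control acts in the range of the noise, which excludes Hilbert-Schmidt noise combined with arbitrary $L^2$-valued controls. Finally, our constants depend on the horizon and on the noise level, and the proof gives no values of practical size. The growth of the locality length with $T$ is a natural next question, since a long interval observed over a long time resembles a two-dimensional system.

\appendix*
\section{Verification of the Feedback Law}

We prove Lemma \ref{lem:verification}. Constants may depend on $L$ here.

\emph{The closed loop equation.} The variables $\Phi^{t,u}$ are uniformly bounded and continuous in probability with respect to $t$. Regard them as functionals on $[0,T]$, which does not change $\cV$. By \eqref{comparison} and \eqref{change}, $V$ is continuous in $t$, so its gradient $U$ is Borel measurable. The feedback $G^*$ is bounded and Lipschitz in $u$. By the first estimate of Lemma \ref{lem:adjoint}, Picard iteration in the control gives a pathwise unique closed loop solution that is adapted to the noise.

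\emph{The adjoint representation.} Let $\Phi=\Phi^{t,u}$, and restart at time $s$. Then $\Phi$ differs from $\Phi^{s,u_s}$ by a bounded $\cF_s$-measurable variable, which does not affect $Z$ on $[s,T]$. Let $v$ be $\cF_s$-measurable with countably many values in $C(\bar\Lambda)$. Pasting solutions of \eqref{bsde} shows that $\cV(\Phi^{s,v})=V(s,v)$ in the restarted setting. By uniform approximation and Lemma \ref{lem:bsde}(i), this extends to $v=u_s+\theta h$. Differentiating at $\theta=0$, we find
\begin{equation}\label{representation}
E^\Phi_sp_s=U(s,u_s).
\end{equation}

\emph{The cost identity.} Let $\g$ be admissible on any stochastic basis. The law of $Y^\g=W+\int R\g\,\dd s$ is absolutely continuous with respect to Wiener measure, and $u^\g$ is the uncontrolled solution driven by $Y^\g$. We may therefore evaluate \eqref{bsde} along $Y^\g$:
\[
\dd Q+\tfrac12|\g|^2\dd s=\tfrac12|\g+R^*Z|^2\dd s+\langle Z,\dd W\rangle .
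\]
Since $Q$ is bounded, localization shows that the cost of $\g$ from $(t,u)$ equals
\begin{equation}\label{identity}
V(t,u)+\frac12\,\mathbb E\int_t^T|\g_s+R^*Z_s(Y^\g)|^2\dd s .
\end{equation}

On the basis $(P^\Phi,W^\Phi)$, the control $\g^*=-R^*Z$ is admissible, because $\dd Q=-\frac12|\g^*|^2\dd s+\langle Z,\dd W^\Phi\rangle$ and $Q$ is bounded. It satisfies $Y^{\g^*}=Y$, so it is optimal by \eqref{identity}. The first variation of the cost at $\g^*$ in a bounded progressively measurable direction $\gamma$ is
\[
E^\Phi\int_t^T\langle\g^*_s+R^*\sigma^*p_s,\gamma_s\rangle\dd s,
\]
and it must vanish. With \eqref{representation} we obtain $-R^*Z_s=G^*(s,u_s)$ almost everywhere. By absolute continuity this also holds along every $Y^\g$, so \eqref{identity} becomes \eqref{gap}.

Finally, under $P^\Phi$ the process $u_s$ is the closed loop solution driven by $W^\Phi$. Conditioning \eqref{representation} on the past of $W^\Phi$ gives the last claim of the lemma. \qed

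\end{document}
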